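# LENGTH-DEPENDENT LAG CAN DESTABILIZE TOKEN-WISE IMPORTANCE SAMPLING IN ASYNCHRONOUS RLVR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In asynchronous reinforcement learning with verifiable rewards (RLVR), long responses reach the learner later than short ones. Token-wise importance weighting with full future KL credit is known to converge, for tabular policies, under any time-varying mixture of stale policies with persistent coverage. We show that this guarantee does not extend to a queue in which a response's age depends on its length. We study the unclipped population flow with a fixed reference. For every KL coefficient $\beta>0$, we construct a five-response tabular problem in which long responses lag by one policy version. If versions are published sufficiently far apart, a learner started at the reference alternates forever between success probabilities near one and near zero. This occurs with the zero baseline, the generating version's mean reward, or a soft-value critic with an arbitrarily small error. We also determine the sharp worst-case threshold for local stability. Suppose responses contain at most $T$ decisions and share a baseline that is within $c$ of the optimal soft value. The proximal optimizer is locally stable for all lags and publication periods if $\beta>2(1-1/T)c$, and it can be unstable whenever $\beta<2(1-1/T)c$. Making all responses equally stale restores global tabular convergence. Adding past KL costs to the credit and centering the result restores local stability for every $\beta$, without a critic.

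## 1 INTRODUCTION

Asynchronous RLVR systems update the policy without waiting for their slowest generations (Fu et al., 2025; Hu et al., 2026). Exact correction of the resulting stale data requires a product of token ratios, whose variance can grow exponentially with response length. Anonymous (2027) shows that one ratio per token suffices when each token is credited with all current and future KL costs. For tabular policies, the proximal optimizer is then the only stationary policy. The population flow reaches it under arbitrary time-varying mixtures of actor versions with persistent coverage. The guarantee allows any history-only baseline and any speed of learning.

We ask whether this guarantee covers the order in which asynchronous responses arrive. In a mixture, a version is chosen first and a response is then drawn from it. A queue ordered by completion time behaves differently: at any moment it delivers short responses from recent versions and long responses from older ones. Every response can be sampled correctly, logged correctly, and used exactly once, while the current arrivals fail to form a mixture of versions.

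This difference is enough to destroy convergence. The baseline no longer cancels from the update, and its error multiplies the recent change in the policy. The extra term vanishes at rest, so an analysis of stationary policies cannot detect it. During training it couples early and late tokens in both directions, which creates a feedback loop.

**Contributions.** We analyze the unclipped population flow with a fixed reference and periodically published versions.

1. For every $\beta$, we construct a tabular problem on which one version of length-dependent lag causes almost all reward to be lost infinitely often, provided the publication period is long enough (Theorem 1). Coverage remains persistent, and the baseline can be arbitrarily close to the optimal soft value.
2. For shared baselines with error at most $c$, the worst-case local stability threshold is $\beta=2(1-1/T)c$. The constant is sharp for every $T\ge2$ (Theorem 3).
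3. We prove local or global guarantees for four repairs (Theorem 5). Two of them keep token-wise weights and need no critic.

To our knowledge, these are the first nonconvergence and sharp stability results for this update under length-dependent lag.

## 2 RELATED WORK

**Proximal updates with stale data.** The update we study is that of Anonymous (2027); see also Bai et al. (2026). It builds on soft path consistency (Nachum et al., 2017) and the Future-KL gradient (Yao et al., 2026). Our examples are consistent with its theorems and show that their mixture hypothesis cannot be dropped.

Cao et al. (2026) study updates with one weight per response and a fixed behavior policy. They prove that stationarity of the regularized optimum requires response-level importance weights or a baseline equal to the optimal soft value. Token-wise weighting avoids this dichotomy. We find that the baseline error matters again once lag depends on length, now through stability. Our local repair uses the trajectory-balance residual (Malkin et al., 2022), centered as in Tang et al. (2025) and Cao et al. (2026). That advantage is theirs; its stability under length-dependent lag is proved here.

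**Policy-gradient drift and delays.** The closest mechanism appears in Zhang (2026): a response-level weight that correlates with a token's score leaves a drift proportional to the advantage. There the weight is chosen by the algorithm. Here it is created by the queue and depends on the learner's own history. Liu et al. (2019) give an off-policy counterexample that relies on a restricted policy class, whereas ours are tabular.

Guarantees for asynchronous optimization often take delays to be independent of the sampled gradient (Cohen et al., 2021). Outcome-dependent delay is known to change the problem in bandits (Lancewicki et al., 2021), and sampling bias from long responses is a recognized systems concern (Hu et al., 2026). Our local analysis uses the classical small-gain idea (Zames, 1966) and the null-set argument of Lee et al. (2019).

## 3 LENGTH-DEPENDENT LAG AND THE PROXIMAL TARGET

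Fix a prompt with a finite generation tree, rewards $R(\tau)\in\{0,1\}$, and a reference $\pi_k$ that is positive on all allowed tokens. A response $\tau$ has tokens $a_i$ and histories $h_i=a_{<i}$. A *decision* is a history with at least two allowed tokens, and $T$ bounds the number of decisions in a response. Forced tokens add length but contribute nothing to the update, so we omit them from all sums. A *tabular* policy has independent softmax logits, normalized to sum to zero at each history.

The proximal objective, soft value, and optimizer are

$$J_k(\theta)=\mathbb E_{\pi_\theta}R-\beta D_{\rm KL}(\pi_\theta\|\pi_k),\qquad V(h)=\beta\log\mathbb E_{\pi_k}[e^{R/\beta}\mid h],$$

$$\pi^*(a\mid h)=\pi_k(a\mid h)\,e^{(V(ha)-V(h))/\beta}.$$

Note that $0\le V\le1$. For a baseline $b$, telescoping the last identity gives two forms of the advantage with full future KL credit:

$$A_i=R-b(h_i)-\beta\sum_{j\ge i}\log\frac{\pi_\theta(a_j\mid h_j)}{\pi_k(a_j\mid h_j)}
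=V(h_i)-b(h_i)-\beta\sum_{j\ge i}\log\frac{\pi_\theta(a_j\mid h_j)}{\pi^*(a_j\mid h_j)}.\tag{1}$$

**The queue.** The learner publishes version $\theta_n=\theta(n\Delta)$ at the start of period $n$, which is the interval $[n\Delta,(n+1)\Delta)$. During this period, actors launch responses from $\pi_{\theta_n}$ at unit rate. Response $\tau$ arrives $\ell(\tau)$ periods after launch, where $\ell(\tau)\in\{0,\dots,L\}$. The learner uses it once, with its logged probabilities. The population flow in period $n$ is therefore

$$\dot\theta=\sum_\tau\mu_\tau(\tau)\sum_i\frac{\pi_\theta(a_i\mid h_i)}{\mu_\tau(a_i\mid h_i)}\,A_i\,\nabla\log\pi_\theta(a_i\mid h_i),\qquad \mu_\tau=\pi_{\theta_{n-\ell(\tau)}}.\tag{2}$$

The learning rate is absorbed into $\Delta$. A *cold start* has $\pi_{\theta_0}=\pi_k$ and an empty queue, so terms with $\ell(\tau)>n$ are absent. A *warm start* specifies $\theta_0,\dots,\theta_{-L}$.

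If $\ell$ is constant, (2) is the update of Anonymous (2027). For any $\ell$, it equals $\nabla J_k$ when all versions coincide with the learner. Thus $\pi^*$ remains the only tabular policy at which the system can rest. Our first result shows that the system need not get there. Write $\operatorname{succ}(\theta)=\mathbb E_{\pi_\theta}R$.

**Theorem 1 (One version of lag can cause recurring collapse).** *Fix $\beta>0$, $\delta\in(0,1/2)$, and one of the following baselines:*

- *(B1) a constant in $[0,1)$;*
- *(B2) the mean reward of the version that generated the response;*
- *(B3) $V(h)-c$, for a fixed $c\in(0,1]$.*

*There is an instance with five responses, binary decisions, and two response lengths, in which short responses have lag 0 and long responses have lag 1, with the following property. For every sufficiently large $\Delta$, the tabular flow (2) from a cold start satisfies*

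$$\operatorname{succ}(\theta_0)>1-\delta,\qquad \operatorname{succ}(\theta_{2m-1})>1-\delta,\qquad \operatorname{succ}(\theta_{2m})<\delta\qquad(m\ge1).$$

*All versions lie in a compact set of full-support policies, so coverage is persistent.*

The proof is in Appendix A.

**Remark 2.** Future KL credit itself drives the collapse. Suppose the learner has just reduced its probability of entering a mostly incorrect branch. The arrivals from that branch are then almost all long. A positive error $V-b$ makes the learner imitate these arrivals and suppress the branch's short continuation. That continuation acquires a very negative log ratio, which (1) passes backward as a large positive credit for entering the branch. The learner enters it, the imbalance reverses, and the cycle repeats.

We next determine when even small perturbations of $\pi^*$ grow. Call a baseline *shared* if all responses processed at the same time use the same function $b(h)$. This function may depend smoothly on the current parameters and the last $L+1$ versions. Its *error* is the maximum of $|V(h)-b(h)|$ over decisions, evaluated when all these parameters equal the optimum $\theta^*$.

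**Theorem 3 (Sharp threshold for local stability).** *Fix $T\ge2$, $\beta>0$, and $c\ge0$.*

*(a) If $\beta>2(1-1/T)c$, then $\theta^*$ is locally exponentially stable for every instance with at most $T$ decisions per response, every shared baseline with error at most $c$, every lag function, and every $\Delta>0$. This holds for tabular policies and for any smooth parametrization with $\pi_{\theta^*}=\pi^*$ and nonsingular Fisher matrix at $\theta^*$.*

*(b) If $\beta<2(1-1/T)c$, there is a tree with $T$ binary decisions with the following property. For any binary rewards and either baseline $b=V\pm c$, one can choose a reference and length-determined lags in $\{0,1\}$ that make the tabular optimum unstable for all sufficiently large $\Delta$. The warm starts from which the flow converges to $\pi^*$ then form a Lebesgue-null set.*

The proof is in Appendix B.

**Remark 4.** A constant baseline $b\in[0,1]$ has worst-case error $\max(b,1-b)$, attained when the reward is constant. The worst-case threshold is therefore $2(1-1/T)$ for the zero baseline and $1-1/T$ for the best constant, $b=1/2$. Local instability does not require extreme parameters. At $\beta=0.3$ and $c=1$, it occurs with two decisions, target token probabilities $1/2$ and $2/3$, and any $\Delta\ge12$ (Appendix B.3).

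**From theory to practice.** These results concern the idealized update for which convergence was previously proved. They do not cover finite batches, reference refresh, group normalization, or queues that release whole response groups together. In particular, they make no prediction about the experiments of Anonymous (2027). Theorem 1 uses very small probabilities and very large $\Delta$, which we have not optimized. The instability in Theorem 3 begins where all importance ratios are near one, so truncating those ratios at a level above one does not remove it.

## 4 ALGORITHMIC REPAIRS

The destabilizing term needs unequal lags, uncorrected token probabilities, and a baseline error. Each of the following changes removes one of them.

**Update recipes.**

1. **Equalize the lag.** Hold every response until it is $L$ periods old.
2. **Correct the whole response.** Replace each token ratio in (2) by $\pi_\theta(\tau)/\mu_\tau(\tau)$.
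3. **Use the exact soft value.** Set $b=V$.
4. **Include past KL costs.** Let $\overline R_\beta$ be the mean of $R-\beta\log(\pi_\theta(\tau)/\pi_k(\tau))$ over the current arrivals for the prompt. Keep token-wise weights and use
$$b(h_i)=\overline R_\beta+\beta\sum_{j<i}\log\frac{\pi_\theta(a_j\mid h_j)}{\pi_k(a_j\mid h_j)}.\tag{3}$$

**Theorem 5 (Guarantees for the repairs).** *Consider any tabular instance, any lag function, and any $\beta,\Delta>0$.*

*(a) Under recipe 1 or 2 with a shared baseline, the flow converges to $\pi^*$ from every start. No coverage assumption is needed.*

*(b) Under recipe 3, the flow converges to $\pi^*$ if all decisions are binary and the published logits remain bounded.*

*(c) Under recipe 4, the optimum is locally exponentially stable.*

The proof is in Appendix C.

On the instance of Theorem 1, recipe 1 restores convergence by making the short responses *more* stale. The trajectories in Theorem 1 also meet both side conditions of part (b). Under those conditions an exact critic guarantees convergence, and no positive error tolerance does.

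## 5 CONCLUSION

The convergence guarantee for token-wise weighting with future KL credit tolerates arbitrary covered mixtures of stale policies. It can fail under one version of lag that depends on response length. With a sufficiently long publication period, global convergence fails in the worst case for every $\beta$ and for arbitrarily small baseline error. For shared baselines, local stability has the sharp worst-case threshold $\beta=2(1-1/T)c$. Whether the critic-free baseline (3) also gives global convergence remains open.

## REPRODUCIBILITY STATEMENT

Section 3 specifies the model, and Appendices A–C contain all proofs. No claim relies on an experiment.

**AI Use Statement.** An AI system developed the arguments and wrote the text. The proofs have not been machine-checked.

## A RECURRING COLLAPSE

We first show that a long period brings the learner close to an equilibrium determined by the versions in the queue. We then construct an instance on which these equilibria alternate.

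### A.1 Relaxation Within a Period

Suppose all decisions are binary. For a response $\tau$ that takes token $a$ at $h$, let $w(\tau,h)=\mu_\tau(\tau)/\mu_\tau(a\mid h)$. Set $w(\tau,h)=0$ if $\tau$ is absent from (2). Let $A(\tau,h)$ be its advantage at $h$, and define

$$G_a(h)=\beta^{-1}\sum_{\tau\text{ through }ha}w(\tau,h)A(\tau,h).$$

With $\sigma$ the logistic function, the log odds $z$ of token 1 at $h$ satisfy

$$\dot z=2\beta\sigma'(z)\{G_1(h)-G_0(h)\}.\tag{A.1}$$

The weights and the baselines (B1)–(B3) are constant within a period. An *equilibrium* of the period is a full-support policy with $G_1=G_0$ at every decision.

If the total weight at $h$ is positive, then $G_1(h)-G_0(h)$ is strictly decreasing in $z$ by (1). Its only other dependence on the learner is through descendants of $h$. Backward induction shows that there is at most one equilibrium when all total weights are positive. One exists if both tokens have positive weight at every decision, because $G_1-G_0$ then runs from $+\infty$ to $-\infty$.

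**Lemma A.1 (Uniform relaxation).** *Consider a compact family of weights, baseline values, and initial logits. Suppose each member has positive total weight at every decision and has an equilibrium. Then (A.1) converges to that equilibrium uniformly over the family, and the equilibrium depends continuously on the member.*

*Proof.* Continuity follows from strict monotonicity by backward induction. For convergence, assume that the descendants of $h$ are uniformly bounded and converge uniformly. Then

$$\dot z=2\beta\sigma'(z)\{f(z)+g(t)\},$$

where $f$ is strictly decreasing, $f(\bar z)=0$ at the equilibrium value $\bar z$, and $g$ is uniformly bounded and tends to zero uniformly. At a last decision, $g=0$.

Fix $\xi>0$. By compactness there is $m>0$ such that $f(\bar z-\xi)\ge m$ and $f(\bar z+\xi)\le-m$ for all members. Choose a common time $t_0$ after which $|g|\le m/2$. Since $f$ grows at most linearly, $|\dot z|$ is uniformly bounded, so $z$ stays in a common compact interval up to $t_0$. After $t_0$, it moves toward $[\bar z-\xi,\bar z+\xi]$ at a speed bounded below and cannot leave this interval once inside. □

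### A.2 Proof of Theorem 1

**Construction.** The decisions are $h_1=\varnothing$, $h_2=1$, $h_3=11$, and $h_4=0$. Let $p,s,u,y$ be the respective probabilities of token 1. Append forced tokens so that the responses have the two lengths shown.

| Response | Probability | Reward | Length | Lag |
|---|---|---|---|---|
| 01 | $(1-p)y$ | 1 | short | 0 |
| 00 | $(1-p)(1-y)$ | 0 | short | 0 |
| 10 | $p(1-s)$ | 0 | long | 1 |
| 110 | $ps(1-u)$ | 1 | long | 1 |
| 111 | $psu$ | 1 | short | 0 |

Thus $\operatorname{succ}=(1-p)y+ps$. Choose $y_0\in(1-\delta,1)$, with $y_0>b$ in case (B1). For a small $\eta>0$, set

$$p^*=\eta^6,\qquad s^*=u^*=\eta,\qquad \operatorname{logit}y^*=\operatorname{logit}y_0+1/\beta,\qquad \pi_k(\tau)\propto\pi^*(\tau)e^{-R(\tau)/\beta}.$$

Then $\pi^*$ is the proximal optimizer, and the reference has $y=y_0$. Let $\Gamma=1/\beta$. Each reference token probability is within a factor $e^\Gamma$ of its target.

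Throughout the proof, $\eta$ is sufficiently small. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are independent of $\eta$ and of the versions, and $\Theta(\cdot)$ denotes a positive quantity. We choose $\Delta$ last.

Both responses through $h_4$ come from the same version and have the same weight and baseline at $h_4$. By (A.1), $y$ therefore moves monotonically toward $y^*$. It always lies in $[y_0,y^*]$, and its equilibrium value is $y^*$.

**Step 1: bound the baseline errors.** All normalized errors $\gamma=(V-b)/\beta$ lie in $[-\Gamma,\Gamma]$. There is also $\varepsilon\in(0,1]$, independent of $\eta$, such that:

- (i) $\gamma\ge\varepsilon$ at $h_1$ during period 0;
- (ii) $\gamma\ge\varepsilon$ at $h_3$ whenever the generating version has $s\le y^*$.

Both claims are immediate for (B3). For the other baselines, note that $V(h_3)=1$. As $\eta\to0$, we have $\operatorname{succ}(\theta_0)\to y_0$, while strict Jensen's inequality gives

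$$V(h_1)\to\beta\log(1-y_0+y_0e^{1/\beta})>y_0.$$

This proves (i). For (ii), use $b<1$ in case (B1) and $\operatorname{succ}\le y^*<1$ in case (B2).

**Step 2: write the equilibrium equations.** Let

$$P=\log\frac p{p^*},\qquad \bar P=\log\frac{1-p}{1-p^*},$$

and define $S,\bar S,U,\bar U$ in the same way. The members of each pair have opposite signs. Hence, for $w>0$,

$$wP-\bar P\text{ has the sign of }P,\qquad |wP-\bar P|\ge w|P|,\tag{A.2}$$

and likewise for the other pairs.

In period $n\ge1$, one prime marks version $n$, which supplies the short responses. Two primes mark version $n-1$, which supplies the long ones. By (1), the equilibrium equations at $h_3,h_2,h_1$ are

$$p's'(\gamma-U)=p''s''(\gamma-\bar U),\tag{A.3}$$

$$p'u'(\gamma-S-U)+p''(1-u'')(\gamma-S-\bar U)=p''(\gamma-\bar S),\tag{A.4}$$

$$s'u'(\gamma-P-S-U)+s''(1-u'')(\gamma-P-S-\bar U)+(1-s'')(\gamma-P-\bar S)=\gamma-\bar P.\tag{A.5}$$

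Each occurrence of $\gamma$ is the error for the corresponding history and version, so different occurrences may differ.

Set $K=6\Gamma+5$ and $\lambda=\exp(-\exp(2\eta^{-3}))$. With $y\in[y_0,y^*]$ understood, define

$$\mathcal G=\{e^{-\eta^{-3}}\le p\le\eta^5,\ \ |S|\le K,\ \ |U|\le K\},$$

$$\mathcal B=\{\lambda\le1-p\le\eta,\ \ |S|\le K,\ \ \lambda\le u\le e^{-2\eta^{-3}}\}.$$

These are compact sets of full-support policies, and the reference lies in $\mathcal G$. On $\mathcal G$, success is at least $(1-\eta^5)y_0>1-\delta$. On $\mathcal B$, it is at most $\eta+e^K\eta<\delta$. A policy is *strictly inside* one of these sets if its inequalities for $p,s,u$ are strict.

**Step 3: pass the credit back to the first token.** Suppose both versions lie in $\mathcal G\cup\mathcal B$. Then $s',s''=\Theta(\eta)$ and $u',u''=O(\eta)$. Let $\alpha=p'u'/p''$, and suppose the equilibrium satisfies

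$$\alpha\le1,\qquad\alpha|U|\le1,\qquad|\bar U|\le1.\tag{A.6}$$

Dividing (A.4) by $p''$ gives $|(\alpha+1-u'')S-\bar S|\le3\Gamma+2$. Since $1-u''\ge1/2$, (A.2) yields $|S|\le6\Gamma+4$. In particular, $|\bar S|\le1$. Substituting in (A.5), we obtain

$$|S|<K,\qquad WP-\bar P=-s'u'U+O(1),\qquad W=1+s'u'-s''u''\in[1/2,2].\tag{A.7}$$

**Step 4: a sharp fall in $p$ causes collapse.** Suppose $\theta_n\in\mathcal G$, $\theta_{n-1}\in\mathcal G\cup\mathcal B$, and $p''/p'\ge\eta^{-4}$. The ratio $r=p''s''/(p's')$ then satisfies

$$e^{-2K}\eta^{-4}\le r\le e^{2K}e^{\eta^{-3}}.\tag{A.8}$$

We always have $\bar U\le-\log(1-\eta)\le\varepsilon/2$. Equation (A.3) and property (ii) give $-U\ge r\varepsilon/2-\Gamma>0$. Hence $0<\bar U\le\varepsilon/2$, and (A.3) also gives $-U\le(r+1)\Gamma$. Thus $-U=\Theta(r)$. By (A.8), $u=\eta e^U$ lies strictly between $\lambda$ and $e^{-2\eta^{-3}}$.

Next, $\alpha=u's''/(s'r)=O(\eta/r)$, so (A.6) holds. Since $s'u'=\Theta(\eta^2)$ on $\mathcal G$, (A.7) and (A.8) give

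$$WP-\bar P=\Theta(\eta^2r).$$

This forces $P>0$. Also $P\le6\log(1/\eta)$, which is negligible compared with $\eta^2r$. Therefore $-\bar P=\Theta(\eta^2r)$, and (A.8) gives $\lambda<1-p<\eta$. The equilibrium is strictly inside $\mathcal B$.

**Step 5: collapse is followed by recovery.** Suppose $\theta_n\in\mathcal B$ and $\theta_{n-1}\in\mathcal G$. Now $r=O(\eta^5)\le1$. Equations (A.2) and (A.3) give

$$|U|\le|U-r\bar U|\le2\Gamma<K,$$

so $|\bar U|\le1$. Moreover, $\alpha\le e^{-2\eta^{-3}}/e^{-\eta^{-3}}=e^{-\eta^{-3}}$. Thus (A.6) holds, and (A.7) with (A.2) gives $|P|=O(1)$. Hence $p=\Theta(\eta^6)$, and the equilibrium is strictly inside $\mathcal G$.

**Step 6: the empty queue starts the cycle.** Only short responses arrive in period 0, and every decision still has positive total weight. Write $\gamma_j$ for the error at $h_j$, and let $\omega=\Theta(\eta^2)$ be the reference value of $su$. The equilibrium equations reduce to

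$$U=\gamma_3,\qquad S+U=\gamma_2,\qquad \omega P-\bar P=\omega(\gamma_1-\gamma_2)-\gamma_1.$$

They have a full-support solution, with $|U|,|S|\le2\Gamma$. By (i), the last right-hand side lies in $[-2\Gamma,-\varepsilon/2]$. Thus $P<0$, which implies $\bar P=O(\eta^6)$ and $-P=\Theta(\eta^{-2})$. The equilibrium is strictly inside $\mathcal G$ and has $p<\eta^{11}$.

**Step 7: choose the period.** Fix $\eta$. The hypotheses of Steps 4–6 describe compact families, and their conclusions are strict. By Lemma A.1, for every sufficiently large $\Delta$, the same conclusions hold for the actual policy at the end of the period.

Step 6 gives $\theta_1\in\mathcal G$ with $p<\eta^{11}$. The reference has $p\ge e^{-\Gamma}\eta^6$, so Step 4 applies and gives $\theta_2\in\mathcal B$. Step 5 then gives $\theta_3\in\mathcal G$. Whenever a version in $\mathcal G$ follows one in $\mathcal B$, we have $p''/p'\ge(1-\eta)\eta^{-5}\ge\eta^{-4}$. Steps 4 and 5 therefore alternate forever. □

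## B THE LOCAL STABILITY THRESHOLD

### B.1 Linearization

Let $\psi_i=\nabla\log\pi_{\theta^*}(a_i\mid h_i)$, and let $c_i=V(h_i)-b(h_i)$ at the optimum. Index the decisions of each response by $1,\dots,T$, padding with zero scores if needed. Under $\pi^*$, both $(\psi_i)$ and $(c_i\psi_i)$ are martingale difference sequences. Define

$$F=\mathbb E_{\pi^*}\sum_i\psi_i\psi_i^\top,\qquad B_l=\mathbb E_{\pi^*}\Big[\mathbf 1\{\ell(\tau)=l\}\sum_{i\ne j}c_i\psi_i\psi_j^\top\Big].$$

Martingale orthogonality gives $\sum_lB_l=0$. The Fisher matrix $F$ is positive definite on centered tabular logits.

**Lemma B.1 (Linearized period map).** *Let $x_n=\theta_n-\theta^*$ and $D=e^{-\beta\Delta F}$. For a shared baseline, the map from the last $L+1$ versions to the next version has linearization*

$$x_{n+1}=Dx_n+(I-D)(\beta F)^{-1}\sum_{l=0}^LB_lx_{n-l}.\tag{B.1}$$

*Proof.* The weight of token $i$ in (2) equals

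$$\pi_\theta(\tau)\prod_{j\ne i}\frac{\mu_\tau(a_j\mid h_j)}{\pi_\theta(a_j\mid h_j)}.$$

If the product is replaced by one, the shared baseline cancels and the field is $\nabla J_k$. Write $x=\theta-\theta^*$. Since $J_k(\theta^*)-J_k(\theta)=\beta D_{\rm KL}(\pi_\theta\|\pi^*)$, this part has linearization $-\beta Fx$.

To first order, the product minus one is $\sum_{j\ne i}\psi_j^\top(x_{n-\ell(\tau)}-x)$. At the optimum, $A_i=c_i$ by (1). The linearized flow is therefore

$$\dot x=-\beta Fx+\sum_lB_l(x_{n-l}-x)=-\beta Fx+\sum_lB_lx_{n-l}.$$

Integrating over one period gives (B.1). □

### B.2 An Off-Diagonal Martingale Inequality

Let $N=\mathbf 1\mathbf 1^\top-I$ be the $T\times T$ matrix with zeros on the diagonal and ones elsewhere. A dagger denotes conjugate transpose.

**Lemma B.2.** *Let $T\ge2$. If $X,Y\in\mathbb C^T$ are square-integrable martingale difference sequences, then*

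$$\mathbb E|X^\dagger NY|\le2(1-1/T)\,(\mathbb E\|X\|^2)^{1/2}(\mathbb E\|Y\|^2)^{1/2}.$$

*Proof.* The matrix $N$ has eigenvalue $T-1$ on $\mathbf 1$ and $-1$ on its orthogonal complement. Its spectral absolute value is thus $|N|=I+(1-2/T)\mathbf 1\mathbf 1^\top$. Cauchy–Schwarz in an eigenbasis gives

$$|X^\dagger NY|\le(X^\dagger|N|X)^{1/2}(Y^\dagger|N|Y)^{1/2}.$$

By orthogonality, $\mathbb E|\sum_iX_i|^2=\mathbb E\|X\|^2$. Hence $\mathbb E[X^\dagger|N|X]=(2-2/T)\mathbb E\|X\|^2$, and the same holds for $Y$. Apply Cauchy–Schwarz to the expectation. □

### B.3 Proof of Theorem 3

**Step 1: stability above the threshold.** Suppose (B.1) has an eigenvalue $\zeta$ with $|\zeta|\ge1$. Let $B(\zeta)=\sum_l\zeta^{-l}B_l$. For some $x\ne0$,

$$\beta(I-D)^{-1}(\zeta I-D)F^{1/2}x=F^{-1/2}B(\zeta)x.$$

The symmetric matrix $D$ has eigenvalues $d\in(0,1)$, and $|\zeta-d|\ge1-d$ for each of them. Taking norms gives

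$$\beta\le\|F^{-1/2}B(\zeta)F^{-1/2}\|.$$

For complex vectors $v,w$, apply Lemma B.2 to $X_i=c_i\psi_i^\top v$ and $Y_i=\psi_i^\top w$. Since $|\zeta^{-\ell(\tau)}|\le1$,

$$|v^\dagger B(\zeta)w|\le2(1-1/T)c\,(v^\dagger Fv)^{1/2}(w^\dagger Fw)^{1/2}.$$

Thus $\beta\le2(1-1/T)c$. Under the hypothesis of (a), all eigenvalues therefore lie in the open unit disc, and the period map is locally exponentially stable. Lipschitz dependence of the flow over one period extends this to all times.

**Step 2: a tree that approaches the constant.** Take decisions $h_i=1^{i-1}$ for $1\le i\le T$, with no further decision after a token 0. For $\kappa>0$, set

$$\pi^*(1\mid h_i)=\frac{i-1+\kappa}{i+\kappa},\qquad\pi_k(\tau)\propto\pi^*(\tau)e^{-R(\tau)/\beta}.$$

If $b=V-c$, give the response $1^T$ lag 1 and all others lag 0. If $b=V+c$, exchange these lags. Forced tokens make the lag-1 responses the longer ones.

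The target reaches $h_i$ with probability $\kappa/(i-1+\kappa)$ and generates $1^T$ with probability $\kappa/(T+\kappa)$. In orthonormal coordinates on centered logits, the score at $h_i$ is $\sqrt2\,(a_i-\pi^*(1\mid h_i))$ times the $i$th basis vector. For either baseline, $B_0=-B_1$ and

$$F=\operatorname{diag}\Big(\frac{2\kappa}{(i+\kappa)^2}\Big),\qquad (B_1)_{ij}=\frac{2c\kappa\,N_{ij}}{(T+\kappa)(i+\kappa)(j+\kappa)}.$$

Consequently $F^{-1/2}B_1F^{-1/2}=cN/(T+\kappa)$. In the coordinates $\tilde x=F^{1/2}x$, (B.1) becomes

$$\tilde x_{n+1}=D\tilde x_n+\nu(I-D)N(\tilde x_{n-1}-\tilde x_n),\qquad\nu=\frac c{\beta(T+\kappa)}.\tag{B.2}$$

**Step 3: instability below the threshold.** For $m>0$, the number $-m$ is an eigenvalue of (B.2) exactly when the symmetric matrix

$$Q(m)=(I-D)^{-1}(mI+D)-\nu(1+1/m)N$$

is singular. Under the hypothesis of (b), choose $\kappa$ small enough that $2\nu(T-1)>1$. As $\Delta\to\infty$, $Q(1)$ tends to $I-2\nu N$, which has a negative eigenvalue. For fixed $\Delta$, $Q(m)$ is positive definite when $m$ is large. By continuity, for every sufficiently large $\Delta$, it is singular at some $m>1$. The optimum is therefore unstable.

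**Step 4: almost no start converges.** The period map $\Psi(\theta_n,\theta_{n-1})=(\theta_{n+1},\theta_n)$ is real analytic on $\mathbb R^{2T}$, because the field is analytic and grows at most linearly in the current logits. Its Jacobian determinant at the optimum is $\pm\det(\nu(I-D)N)\ne0$. Its critical set is therefore null. Off that set $\Psi$ is a local diffeomorphism, so preimages of null sets are null.

We use the center-stable manifold theorem (Shub, 1987, Theorem III.7). A fixed point of a smooth local diffeomorphism has a neighborhood such that all points whose forward orbits stay in it lie on an embedded $C^1$ disc. The dimension of the disc is the number of eigenvalues of modulus at most one. By Step 3, this disc is null. Every start that converges to the optimum lies in one of its countably many iterated preimages. This proves (b). □

**The example in Remark 4.** Take $T=2$, $\kappa=1$, $c=1$, and $\beta=0.3$. Then $F=\operatorname{diag}(1/2,2/9)$ and $\nu=10/9$. For $\Delta\ge12$,

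$$\det Q(1)=\coth(\beta\Delta/4)\coth(\beta\Delta/9)-(20/9)^2\le\coth(0.9)\coth(0.4)-400/81<0.$$

Thus $Q(1)$ has a negative eigenvalue, and the continuity argument of Step 3 applies.

## C PROOF OF THEOREM 5

**Part (a).** After the first $L$ periods, recipe 1 gives the token-wise flow with the single behavior policy $\pi_{\theta_{n-L}}$. Recipe 2 gives $\nabla J_k$, which is the token-wise flow with behavior policy $\pi_{\theta(t)}$.

We use Theorem D.3 of Anonymous (2027). It states that the tabular token-wise population flow converges to $\pi^*$ from finite logits under any measurable, full-support, time-varying behavior mixture whose occupancy of every history is bounded away from zero. Here the behavior policies are the learner's own iterates, so it suffices to prove that the logits remain bounded.

Assume inductively that the logits below $h$ are bounded. Write $\pi_a=\pi_\theta(a\mid h)$, and let $d_t(h)$ be the behavior occupancy. The baseline cancels, and (1) gives

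$$\dot\theta_{h,a}=\beta d_t(h)\,\pi_a\Big(q_a-\sum_{a'}\pi_{a'}q_{a'}\Big),\qquad q_a=-\log\frac{\pi_a}{\pi^*_a}+f_a(t),$$

where $|f_a|\le C$ for some constant $C$. Nonnegativity of KL divergence gives $\sum_a\pi_aq_a\le C$. Hence $\dot\theta_{h,a}\ge0$ whenever $\pi_a\le\pi_a^*e^{-2C}$.

Centered logits satisfy $\pi_a\le e^{\theta_{h,a}}$. Therefore

$$\theta_{h,a}(t)\ge\min\{\theta_{h,a}(L\Delta),\ \log\pi_a^*-2C\}\qquad(t\ge L\Delta).$$

The logits at $h$ sum to zero, so they are also bounded above. This completes the induction.

**Part (b).** Since the published logits are bounded, all weights $w(\tau,h)$ lie in some interval $[w_{\min},1]$ with $w_{\min}>0$ after the first $L$ periods. Assume that the descendants of $h$ converge to their targets. With $b=V$, (A.1) reads

$$\dot z=2\beta\sigma'(z)\Big\{-w_1(t)\log\frac{\sigma(z)}{\sigma(z^*)}+w_0(t)\log\frac{\sigma(-z)}{\sigma(-z^*)}+g(t)\Big\},$$

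where $w_0,w_1\ge w_{\min}$ and $g(t)\to0$. Both logarithmic terms have the sign of $z^*-z$. For each $\xi>0$, their sum is bounded away from zero on $|z-z^*|\ge\xi$, uniformly in time. As in Lemma A.1, $z$ eventually enters $[z^*-\xi,z^*+\xi]$ and stays there. Backward induction proves convergence.

**Part (c).** The baseline (3) is shared and smooth. At the optimum, $R-\beta\log(\pi^*(\tau)/\pi_k(\tau))=V(\varnothing)$ for every response, so $\overline R_\beta=V(\varnothing)$. The past KL sum telescopes to $V(h_i)-V(\varnothing)$. Thus $b=V$ at the optimum, and Theorem 3(a) applies with $c=0$. □
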